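# Totally tight Chvátal–Gomory cuts at non-vertices

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Chvátal–Gomory cut that is totally tight at a non-vertex of a polytope removes a whole face of positive dimension. We determine what can be achieved by adding only such cuts, one after another. Let $P\subset\mathbb R^n$ be a full-dimensional rational polytope with integral hull $P_I$, and let $1\le d\le n-2$. We show that cuts which are totally tight on faces of dimension at least $d$ can produce $P_I$ if and only if every connected component of $P\setminus P_I$ contains a $d$-dimensional face of $P$ whose affine hull has no integer point. When $P$ has no integer points, a single such face therefore suffices. If in addition $P\subseteq[0,1]^n$, the number of cuts needed is polynomial in the size of any cutting-plane refutation. The characterization fails if the cuts must have coprime coefficients.

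*Keywords:* Integer programming; Cutting planes; Chvátal–Gomory cuts; Totally tight cuts; Cutting-plane proofs

## 1. Introduction

The subject of this note is the *strength of totally tight cuts at points other than vertices*. For a rational polytope $Q\subset\mathbb R^n$ and a vector $c$, let $h_Q(c):=\max\{c^Tx:x\in Q\}$, and let $Q^c$ be the face on which the maximum is attained. If $c\in\mathbb Z^n$ and $h_Q(c)\notin\mathbb Z$, then

$$c^Tx\le\lfloor h_Q(c)\rfloor \tag{1}$$

is a *Chvátal–Gomory cut* for $Q$. The entries of $c$ need not be coprime. By LP duality, (1) is derived from inequalities that have zero slack on $Q^c$. In the terminology of [1,10], it is *totally tight* (TT) at exactly the points of $Q^c$.

Letchford [10] showed that one can decide in polynomial time whether a TT cut exists at a given point. At a fractional vertex, a Gomory cut always does the job, so his result is really about points on faces of positive dimension. It is natural to ask how far the cuts found at such points can take us.

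Call (1) a *$d$-cut* if $\dim Q^c\ge d$. Call a polytope *$d$-reachable* from $P$ if it arises from $P$ by adding finitely many inequalities, each a $d$-cut for the polytope left by the previous ones.

**The reachability problem:** Given a rational polytope $P$ and an integer $d$, which polytopes are $d$-reachable from $P$? In particular, when is the integral hull $P_I$ one of them?

Chvátal [2] and Schrijver [12] proved that $P_I$ is always $0$-reachable. Gentile et al. [8] showed that, for bounded systems, one may restrict the *multipliers* to $\{0,\frac12\}$. We know of no earlier work that restricts the *faces*. The usual device of splitting a derivation into two-premise steps does not help, because the intermediate sums are not cuts.

Call a face *cuttable* if its affine hull contains no integer point. The first $d$-cut requires a cuttable $d$-dimensional face, and there may be none. For example, let $w_0,\dots,w_k\ge2$ be pairwise coprime, and let

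$$B_k:=\Big\{s\in\mathbb R^{k+1}_+:\ \sum_i w_is_i=1\Big\}, \tag{2}$$

regarded as a simplex in $\mathbb R^k$ by means of a lattice basis of the hyperplane. It contains no integer point, yet none of its edges is cuttable.

One might expect similar obstructions to appear at every later stage. We show that they can always be avoided. For full-dimensional $P$ and $d\le n-2$, one cuttable $d$-dimensional face is enough to remove the whole component of $P\setminus P_I$ in which it lies. Moreover, every later cut can be derived from one facet or from two adjacent facets.

Section 2 gives the basic constructions. Section 3 solves the reachability problem for full-dimensional $P$ and $d\le n-2$. Section 4 bounds the number of cuts when $P_I=\emptyset$.

## 2. Moving and creating facets

Throughout, $P=\{x\in\mathbb R^n:Ax\le b\}$ is a full-dimensional polytope, $A\in\mathbb Z^{m\times n}$, $b\in\mathbb Z^m$ and $0\le d\le n-2$. A *ridge* is a face of dimension $n-2$, and $h_\emptyset:=-\infty$. An integer vector is *primitive* if its entries have greatest common divisor 1. For primitive $c$, the hyperplane $c^Tx=\beta$ contains an integer point if and only if $\beta\in\mathbb Z$.

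We start from the following consequence of the integer Farkas lemma of [6].

**Theorem 1** (Letchford [10]). *A nonempty face $E$ of $P$ is cuttable if and only if there is a $\lambda\in[0,1)^m$, supported on the rows tight on $E$, such that $\lambda^TA$ is integral and $\lambda^Tb$ is not.*

Add 1 to the multiplier of every row tight on $E$, and divide the resulting normal vector by its greatest common divisor. This gives a primitive vector $c$ of polynomial size with

$$P^c=E\quad\text{and}\quad h_P(c)\notin\mathbb Z. \tag{3}$$

Our first lemma says that multiples of $c$ let us move a supporting hyperplane gradually.

**Lemma 1.** *Let $Q$ be a full-dimensional rational polytope, and let $c$ be primitive with $h:=h_Q(c)\notin\mathbb Z$. Write $Q(\beta):=\{x\in Q:c^Tx\le\beta\}$. Each of the following can be done with the first cut TT on $Q^c$ and all later cuts TT on facets.*

*(a) One cut yields $Q(\beta)$ for some $\beta<h$ as close to $h$ as desired.*

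*(b) If $\beta$ is rational, $\lfloor h\rfloor\le\beta<h$ and $Q(\beta)$ is full-dimensional, then finitely many cuts yield $Q(\beta)$.*

*(c) If $0<\varepsilon<1$, then $O(1+\log(1/\varepsilon))$ cuts yield either $\emptyset$ or a full-dimensional $Q(\beta)$ with $\lfloor h\rfloor<\beta\le\lfloor h\rfloor+\varepsilon$.*

**Proof.** If $q$ is a positive integer and $qh\notin\mathbb Z$, the cut with normal $qc$ moves the level from $h$ to $\lfloor qh\rfloor/q$. For (a), take $q$ large and congruent to 1 modulo the denominator of $h$.

For (b), walk from $h$ down to $\beta$ through a Farey sequence containing both. Consecutive terms $p/q<p'/q'$ on this walk satisfy $q\cdot p'/q'=p+1/q'$, with $q'\ge2$. So the cut with normal $qc$ moves the level from $p'/q'$ to $p/q$.

For (c), let $\varphi$ be the fractional part of the current level, and take the largest integer $q$ with $1<q\varphi<2$. The cut with normal $qc$ changes the fractional part to $1/q$. This is at most $1/2$, and at most $2\varphi/3$ if $\varphi\le1/2$. If a step would destroy full-dimensionality, use $c^Tx\le\lfloor h\rfloor$ instead, which gives $\emptyset$. □

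**Definition.** Let $W\subseteq P$ be a rational polytope, possibly empty. A rational halfspace is *soft* if it contains $W$ in its interior and its boundary contains no integer point. We write $\mathcal S(P,W)$ for the family of full-dimensional polytopes obtained by intersecting $P$ with finitely many soft halfspaces. A facet of such a polytope is *soft* if its halfspace is.

**Lemma 2.** *Let $Q\in\mathcal S(P,W)$ and $c\ne0$. If $Q^c$ lies in no soft facet, then $h_Q(c)=h_P(c)$ and $\dim Q^c=\dim P^c$.*

**Proof.** Every facet of $Q$ containing $Q^c$ is induced by an inequality of $P$. Hence $Q$ and $P$ coincide near a relative interior point of $Q^c$. □

The next lemma is the key construction. It turns a face of any dimension inside a soft facet into a new soft facet.

**Lemma 3.** *Let $Q\in\mathcal S(P,W)$, let $c$ be primitive, and suppose that $Q^c$ lies in a soft facet. Then at most $n$ cuts, each TT on a facet or a ridge, yield a polytope in $\mathcal S(P,W)$ that has a soft facet with outer normal $c$.*

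**Proof.** Let the facets $F_i$ of $Q$ be induced by $a_i^Tx\le\beta_i$, where $F_1$ is the soft facet in question. Among the representations $c=\sum_i\mu_ia_i$ with $\mu\ge0$ that use only facets containing $Q^c$, choose one with $\mu_1$ maximum. These representations are the optimal dual solutions, and they form a rational polytope. By strict complementarity [13, Section 7.9], $\mu_1>0$.

Put $c':=c-\mu_1a_1$. Then $Q^{c'}\supseteq Q^c$. Also $Q^{c'}\not\subseteq F_1$, since otherwise strict complementarity for $c'$ would let us increase $\mu_1$. In particular, $\dim Q^{c'}\ge1$. By Carathéodory's theorem, after renumbering and choosing new coefficients,

$$c'=\mu_2a_2+\dots+\mu_ka_k,$$

where $k\le n$, the $\mu_i$ are positive rationals, and $F_2,\dots,F_k$ contain $Q^{c'}$. (If $c'=0$, then $k=1$.) Define

$$s_i(x):=\mu_i(\beta_i-a_i^Tx),\qquad \sigma_j:=s_1+\dots+s_j,$$

so that $\sigma_k(x)=h_Q(c)-c^Tx$. Choose $z_0\in Q^c$ and $z_1\in Q^{c'}\setminus F_1$. On the segment $[z_0,z_1]$, every $\sigma_j$ equals $s_1$, which increases from $0$ to $s_1(z_1)>0$.

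Each $\sigma_j$ takes a discrete set of values on $\mathbb Z^n$. So there is an $\eta>0$ such that no $\sigma_j$ takes a value in $(0,\eta]$ on $\mathbb Z^n$, and $s_1>\eta$ on $W\cup\{z_1\}$. For $0<\varepsilon<\eta$, the halfspace $\sigma_j\ge\varepsilon$ is then soft and contains $z_1$ in its interior. We add in turn inequalities

$$\sigma_1\ge\varepsilon_1,\quad\dots,\quad\sigma_k\ge\varepsilon_k,\qquad\text{where }0<\varepsilon_1<\dots<\varepsilon_k<\eta.$$

The first comes from Lemma 1(a), applied to $F_1$. Suppose that $j<k$ of them have been added, giving $Q_j$. On $Q_j$ we have $\sigma_{j+1}=\sigma_j+s_{j+1}\ge\varepsilon_j$, with equality exactly on

$$G:=Q_j\cap F_{j+1}\cap\{\sigma_j=\varepsilon_j\}.$$

The facet $F_{j+1}$ contains $z_0$ and $z_1$, which lie on opposite sides of $\{\sigma_j=\varepsilon_j\}$. Hence $F_{j+1}\cap\{\sigma_j=\varepsilon_j\}$ has dimension $n-2$. This set contains the point of $[z_0,z_1]$ at which $s_1=\varepsilon_j$, and that point satisfies $\sigma_i>\varepsilon_i$ for all $i<j$. So $G$ is a ridge of $Q_j$.

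The hyperplane $\sigma_{j+1}=\varepsilon_j$ has no integer point. Lemma 1(a) therefore supplies the next inequality, as a cut that is TT on $G$.

The last inequality passes through the interior of the preceding polytope. It thus induces a soft facet with outer normal $c$. □

## 3. Reaching a given polytope

We first describe the components of $P\setminus W$, for a polytope $W\subseteq P$. Let $\Gamma(P,W)$ be the graph formed by the vertices and edges of $P$ that are disjoint from $W$. Put

$$U:=\{u:h_W(u)<h_P(u)\},\qquad U(x):=\{u:h_W(u)<u^Tx\}\quad(x\in P\setminus W).$$

**Lemma 4.** *(a) If $x$ and $x'$ lie in the same component of $P\setminus W$, then every locally constant function on $U$ is constant on $U(x)\cup U(x')$.*

*(b) Each component of $P\setminus W$ contains exactly one component of $\Gamma(P,W)$.*

**Proof.** The set $U(x)$ is a nonempty convex subset of $U$, and it meets $U(x')$ for all $x'$ near $x$. This proves (a).

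For $u\in U$, the convex set $\{x\in P:u^Tx>h_W(u)\}$ contains a vertex of $P$. Hence each component of $P\setminus W$ contains a vertex. The vertices of a polytope in an open halfspace induce a connected subgraph, so $u$ determines a component of $\Gamma(P,W)$. This component is a locally constant function of $u$, and (b) follows from (a). □

**Theorem 2.** *Let $P$ be full-dimensional, let $0\le d\le n-2$, and let $W$ be a rational polytope with $P_I\subseteq W\subseteq P$. Then $W$ is $d$-reachable from $P$ if and only if every component of $P\setminus W$ contains a cuttable $d$-dimensional face of $P$. In that case, all the cuts except one per component can be chosen TT on facets or ridges.*

**Proof.** *Necessity.* Consider any sequence of $d$-cuts valid for $W$. Let (1) be the first of them to remove a point of a given component $\Omega$, and let $Q$ be the polytope at that moment. The removed set is convex and misses $W$, so it lies in $\Omega$. In particular, $Q^c\subseteq\Omega$.

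Since $\Omega\subseteq Q$ and $\Omega$ is relatively open in $P$, the points of $Q^c$ maximize $c^Tx$ locally, and hence globally, over $P$. So $P^c$ is a cuttable face of dimension at least $d$. It misses $W$ and meets $\Omega$, so it lies in $\Omega$. Any of its $d$-dimensional faces will do.

*Sufficiency.* Assume first that $W$ is full-dimensional. We proceed in four steps.

**Step 1: one shallow cut in each component.** For each component $\Omega$, take a cuttable $d$-dimensional face $E_\Omega\subseteq\Omega$ and a vector $c_\Omega$ as in (3). Since $h_W(c_\Omega)<h_P(c_\Omega)$, Lemma 1(a) gives a $d$-cut whose halfspace is soft. It removes only points of $\Omega$, so these cuts do not interfere with one another. We obtain $Q_0\in\mathcal S(P,W)$ with $h_{Q_0}(c_\Omega)<h_P(c_\Omega)$ for every $\Omega$.

**Step 2: an infinite sequence.** List the pairs $(c,\beta)$, with $c$ primitive and $\beta$ rational, so that each occurs infinitely often. Given $Q_t\in\mathcal S(P,W)$ and the next pair, test whether

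$$\max\{h_W(c),\lfloor h_{Q_t}(c)\rfloor\}<\beta<h_{Q_t}(c)<h_P(c). \tag{4}$$

If (4) fails, put $Q_{t+1}:=Q_t$. If it holds, Lemmas 2 and 3 create a soft facet with normal $c$. Lemma 1(b) then moves this facet to level $\beta$, unless it is already that low. This gives $Q_{t+1}\in\mathcal S(P,W)$ with $h_{Q_{t+1}}(c)\le\beta$.

Let $K:=\bigcap_tQ_t$. This is a compact convex set with $W\subseteq K\subseteq P$, and $h_{Q_t}$ decreases pointwise to $h_K$.

**Step 3: $K=W$.** Consider the open cone

$$V:=\{u:h_W(u)<h_K(u)<h_P(u)\}.$$

We claim that $h_K(c)\in\mathbb Z$ for every integer vector $c\in V$. We may assume that $c$ is primitive. If the claim failed, we could choose a rational $\beta$ with

$$\max\{h_W(c),\lfloor h_K(c)\rfloor\}<\beta<h_K(c).$$

Then (4) would hold for all large $t$, giving $h_K(c)\le\beta$, a contradiction.

Suppose that $V\ne\emptyset$. Since $h_K$ is differentiable almost everywhere, some $u\in V$ has a unique maximizer $v$ over $K$ [11, Section 25]. Let $c_N$ be $Nu$ rounded down componentwise, and let $e_i$ be a unit vector. For large $N$, both $c_N$ and $c_N+e_i$ lie in $V$, so

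$$h_K(c_N+e_i)-h_K(c_N)\in\mathbb Z.$$

This difference lies between the $i$th coordinates of a maximizer of $c_N$ and a maximizer of $c_N+e_i$. Both maximizers tend to $v$, by compactness and uniqueness. Hence $v$ is integral, and so $v\in P_I\subseteq W$. This contradicts $h_W(u)<h_K(u)=u^Tv$.

Thus $V=\emptyset$. At each $u\in U$, therefore, exactly one of $h_K(u)=h_W(u)$ and $h_K(u)=h_P(u)$ holds. By continuity, the alternative is locally constant.

By Step 1, the first alternative holds at $c_\Omega$, which belongs to $U(x)$ for $x\in E_\Omega$. By Lemma 4(a), it holds on $U(x)$ for every $x\in P\setminus W$. For any such $x$ and any $u\in U(x)$, we get $u^Tx>h_W(u)=h_K(u)$, so $x\notin K$. This proves that $K=W$.

**Step 4: finishing in finitely many cuts.** Let $g_i^Tx\le\gamma_i$, for $i=1,\dots,r$, be the facet inequalities of $W$ that are not valid for $P$, with $g_i$ primitive. Let $P_i$ be $P$ intersected with the first $i$ of them, so that $P_0=P$ and $P_r=W$.

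Each of these inequalities is needed to describe $W$, so $h_{P_{i-1}}(g_i)>\gamma_i$. Choose $\varepsilon>0$ such that, for all $i$, the interval $(\gamma_i,\gamma_i+\varepsilon]$ contains no integer and $\gamma_i+\varepsilon<h_{P_{i-1}}(g_i)$. By Step 3, we can stop the sequence at a $Q_t$ with $h_{Q_t}(g_i)<\gamma_i+\varepsilon$ for all $i$.

Suppose that we have reached some $Q\in\mathcal S(P_{i-1},W)$ with $Q\subseteq Q_t$. Then $h_Q(g_i)<h_{P_{i-1}}(g_i)$. Lemmas 2 and 3, applied with $P_{i-1}$ in place of $P$, create a soft facet with normal $g_i$ at a level in $(\gamma_i,\gamma_i+\varepsilon)$. Lemma 1(b) moves it to $\gamma_i$, and the result lies in $\mathcal S(P_i,W)$. After $r$ repetitions we have reached $W$.

*The remaining cases.* Suppose that $W$ is nonempty but not full-dimensional. Choose integral $g\ne0$ and $\gamma$ such that $g^Tx=\gamma$ on $W$ and $h_P(g)>\gamma$. Take a rational $(n-1)$-simplex $T$ in the interior of $P$, lying in a hyperplane $g^Tx=\gamma+\eta$ with $0<\eta<1$. Put $\widetilde W:=\operatorname{conv}(W\cup T)$.

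If $W$ is empty, let $\widetilde W$ instead be a small rational $n$-simplex in the interior of $P$. Choose it to lie in a slab $\lfloor\beta\rfloor<x_1\le\beta$ and to have a facet on $x_1=\beta$.

In both cases, $\widetilde W$ is full-dimensional and meets the boundary of $P$ in the same set as $W$. By Lemma 4(b), it too satisfies the condition of the theorem, with the same number of components. We can therefore reach $\widetilde W$. One more cut, TT on a facet, yields $W$. □

For $W=P_I$, the graph $\Gamma(P,P_I)$ consists of the fractional vertices of $P$ and the edges that contain no integer point.

**Corollary 1.** *Let $P$ be full-dimensional and $0\le d\le n-2$.*

*(a) There is a unique smallest $d$-reachable polytope. It is obtained from $P$ by deleting the components of $P\setminus P_I$ that contain a cuttable $d$-dimensional face.*

*(b) $P_I$ is $d$-reachable if and only if each component of $\Gamma(P,P_I)$ contains a vertex of a cuttable $d$-dimensional face.*

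*(c) If $P_I=\emptyset$, then $\emptyset$ is $d$-reachable if and only if $P$ has at least one cuttable $d$-dimensional face.*

**Proof.** Take a finite rational system describing $P_I$. Each of its inequalities removes from $P$ a convex set, which lies within one component of $P\setminus P_I$. Hence the set described in (a) is a rational polytope, and it is $d$-reachable by Theorem 2. The proof of necessity shows that no $d$-cut ever touches the other components.

Parts (b) and (c) follow from Theorem 2 and Lemma 4(b), since cuttable faces miss $P_I$. □

Thus a weaker formulation can be easier for these cuts. Replacing every $b_i$ by $b_i+\frac12$ preserves the integer points and makes every facet cuttable. The integral hull can then always be obtained by cuts on facets and ridges alone.

The proof of Theorem 2 relies on cuts with non-primitive normals, although each of them is dominated by a primitive one. This cannot be avoided.

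**Proposition 1.** *There is a polytope $P\subset\mathbb R^3$ from which $P_I$ is $1$-reachable, but not by $1$-cuts with primitive normals.*

**Proof.** Let $P$ be defined by

$$0\le x_1\le1,\qquad x_2\le1,\qquad x_1+x_2\ge0,\qquad x_1-x_2\le1,$$

$$0\le x_3\le3,\qquad 2x_1+x_2+x_3\le4,\qquad x_1+2x_2+x_3\le4.$$

Its fractional vertices form the following path in $\Gamma(P,P_I)$:

$$(\tfrac12,-\tfrac12,0),\quad(\tfrac12,-\tfrac12,3),\quad(\tfrac23,-\tfrac13,3),\quad(\tfrac13,\tfrac13,3),\quad(0,\tfrac12,3).$$

The first edge is cuttable, so $P_I$ is $1$-reachable.

Call an inequality *vertical* if it does not involve $x_3$. Let $Q$ arise from $P$ by adding valid vertical inequalities with primitive normals and integer right-hand sides. Then $Q$ contains the unit cube, and none of its facets is cuttable.

Every non-vertical facet has $x_3$-coefficient $\pm1$. So an edge between a vertical and a non-vertical facet is not cuttable. The facet $x_3=0$ meets no other non-vertical facet. The other three non-vertical planes meet pairwise in lines through $(0,1,3)$, $(1,0,3)$ and $(0,0,4)$.

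Hence every cuttable edge of $Q$ is parallel to the $x_3$-axis, and every $1$-cut for $Q$ is vertical. By induction, primitive $1$-cuts produce only polytopes of this form. A vertical inequality valid for the unit cube never removes $(\frac13,\frac13,3)$. □

In this example, the obvious cut $x_2\ge0$ implies all the other $1$-cuts for $P$. Once it has been added, no cuttable edge remains. So adding all available $1$-cuts at once can stall, where adding weaker ones in a suitable order succeeds.

## 4. Counting the cuts

The limit argument above gives no bound on the number of cuts. We now obtain bounds when $P_I=\emptyset$, by comparison with ordinary cutting-plane proofs [3].

**Definition.** A *refutation* of $P$ is a sequence of inequalities $c_j^Tx\le\delta_j$, for $j=1,\dots,L$, with integer data, ending with $c_L=0$ and $\delta_L=-1$. For each $j$, a given nonnegative rational combination of $Ax\le b$ and the earlier inequalities must yield $c_j^Tx\le\delta_j'$ with $\delta'_j<\delta_j+1$. The *size* of the refutation is the encoding length of $A$, $b$, the inequalities and the multipliers.

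**Lemma 5.** *Let $Q\in\mathcal S(P,\emptyset)$, $c\in\mathbb Z^n\setminus\{0\}$, $\delta\in\mathbb Z$ and $0<\varepsilon<1$, with $h_Q(c)<\delta+1$. Suppose that $h_Q(c)<h_P(c)$ or $\dim P^c\ge d$. Then $O(n+\log(\|c\|_\infty/\varepsilon))$ $d$-cuts yield either $\emptyset$ or a member of $\mathcal S(P,\emptyset)$ on which $c^Tx\le\delta+\varepsilon$.*

**Proof.** We may assume that $h_Q(c)>\delta$. Write $c=kc_0$ with $c_0$ primitive and $k\ge1$. If $Q^c$ lies in a soft facet, first apply Lemma 3 to $c_0$. Otherwise, $\dim Q^c\ge d$ by Lemma 2.

In either case, $c_0$ now attains a non-integer maximum $h$ on a face of dimension at least $d$, and $k\lfloor h\rfloor\le\delta$. Apply Lemma 1(c) with $\varepsilon/k$. □

**Theorem 3.** *Let $P$ be full-dimensional, with a refutation of size $S$ and a cuttable $d$-dimensional face, where $1\le d\le n-2$.*

*(a) If $P\subseteq[0,R]^n$ for an integer $R$, then $\emptyset$ can be reached with $R\cdot S^{O(1)}$ $d$-cuts.*

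*(b) If $d=1$ and the graph of $P$ has diameter $D$, then $\emptyset$ can be reached with $D\cdot S^{O(1)}$ $1$-cuts.*

**Proof.** Let $\Delta$ be the largest absolute value of a subdeterminant of $A$. The value of an integral linear function at a vertex of $P$ has denominator at most $\Delta$.

Choose an integer $M$ that exceeds the sum of the multipliers in each step of the refutation, and also exceeds $\Delta(|c_j^Tx|+|\delta_j|+1)$ for all $j$ and all $x\in P$. Choose $\varepsilon>0$ with

$$\varepsilon<1/\Delta\qquad\text{and}\qquad 2M^L\varepsilon<\delta_j+1-\delta'_j\quad(j=1,\dots,L).$$

We can take $\log M$ and $\log(1/\varepsilon)$ polynomial in $S$. Every vector passed to Lemma 5 below has polynomial size, so each application costs $S^{O(1)}$ cuts. We write $Q$ for the current polytope, and stop as soon as it is empty.

(a) Call an integral pair $(a,\beta)$ *established* if $\beta<h_P(a)$ and $h_Q(a)\le\beta+\varepsilon$. By (3) and Lemma 5, we can establish one pair with $a$ of polynomial size. We use two operations.

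*Lowering.* Given an established pair $(a,\beta)$, we establish $(a,\beta-1)$. Put $t(x):=\beta-a^Tx$, so that $t\ge-\varepsilon$ on $Q$. For $j=1,\dots,L$ in turn, we arrange that

$$c_j^Tx-M^jt(x)\le\delta_j+\varepsilon\quad\text{on }Q. \tag{5}$$

Suppose that this holds for all $i<j$, and let $\lambda_i$ be the multiplier of inequality $i$ in step $j$ of the refutation. Since $0\le M^j-\sum_i\lambda_iM^i\le M^j$, we have on $Q$

$$c_j^Tx-M^jt(x)\le\delta_j'+M\varepsilon-\Big(M^j-\sum_i\lambda_iM^i\Big)t(x)\le\delta_j'+2M^L\varepsilon<\delta_j+1.$$

At a vertex of $P$ maximizing $a^Tx$, on the other hand, $t\le-1/\Delta$. There the left-hand side exceeds $\delta_j+1$, by the choice of $M$. So Lemma 5 applies to the vector $c_j+M^ja$ and yields (5).

For $j=L$, (5) shows that $t>0$ on $Q$. Thus $h_Q(a)<\beta<h_P(a)$, and one more application of Lemma 5 establishes $(a,\beta-1)$.

*Halving.* After $nR+1$ lowerings we have $h_Q(a)<h_P(a)-nR$. Write $a=2a'+e$, where $a'$ is $a/2$ rounded towards zero and $e\in\{0,\pm1\}^n$. Since $h_P(e)+h_P(-e)\le nR$,

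$$2h_Q(a')\le h_Q(a)+h_P(-e)<h_P(a)-h_P(e)\le2h_P(a').$$

In particular, $a'\ne0$ if $Q$ is nonempty. Lemma 5 then establishes $(a',\lfloor h_Q(a')\rfloor)$.

Polynomially many halvings would reduce $a$ to zero, so $Q$ must become empty before then. Each halving uses $O(nRL)$ applications of Lemma 5.

(b) We first show that any vertex of $P$ can be removed with at most $D+1$ applications of Lemma 5. Follow a path to that vertex which starts with the cuttable edge and has at most $D+1$ edges. A cuttable edge is removed entirely by applying Lemma 5 to a vector as in (3), because $\varepsilon<1/\Delta$.

Now let $[y,y']$ be a non-cuttable edge with $y\notin Q$. It contains no integer point, so it lies strictly between consecutive integer points $z$ and $z+r$ of its line. Here $r$ is primitive and points from $y'$ to $y$.

Take an integer vector whose inner product with $r$ is 1, and add a large multiple of the sum of the rows of $A$ tight on the edge. This gives an integer vector $c$ of polynomial size with $c^Tr=1$ and $P^c=\{y\}$. With $\delta:=c^Tz$, we have

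$$\delta<c^Ty'<c^Ty<\delta+1\qquad\text{and}\qquad h_Q(c)<h_P(c).$$

So Lemma 5 removes $y'$, and we can continue along the path.

We now follow the refutation, maintaining $h_Q(c_i)\le\delta_i+\varepsilon$ for all earlier $i$. At step $j$, this gives $h_Q(c_j)<\delta_j+1$. If $c_j=0$, it follows that $\delta_j\ge0$, and there is nothing to do. Otherwise, if $P^{c_j}$ is a vertex, we first remove that vertex, so that $h_Q(c_j)<h_P(c_j)$. Whether or not $P^{c_j}$ is a vertex, Lemma 5 now applies.

Step $L$ would give $0<0$, so $Q$ becomes empty earlier. □

Kalai and Kleitman [9] proved that $D\le m^{\log_2n+2}$. Hence the bound for $d=1$ is quasi-polynomial in $S$, however large $P$ is. For $d\ge2$, the factor $R$ cannot be dropped.

**Proposition 2.** *Fix $n$ and $d$ with $2\le d\le n-2$. For all large integers $R$, there is a full-dimensional $P\subseteq[0,R]^n$ with a cuttable facet and a refutation of size $O(\log R)$, from which reaching $\emptyset$ takes at least $(R-1)/2$ $d$-cuts.*

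**Proof.** Let $B$ be the simplex $B_{n-1}$ of (2), translated by an integer vector into the nonnegative orthant. Put $P:=B\times[\frac12,R-\frac12]$. Rounding each inequality $s_i\le1/w_i$ and adding up gives the refutation.

Suppose that the current polytope $Q$ contains $B\times[l,u]$, with $l\le u$, and consider a $d$-cut with normal $(c,k)$. If $k=0$, then $h_Q(c,0)=h_B(c)$, and the face $B^c$ has dimension at least $d-1\ge1$. Its affine hull contains an integer point, so $h_B(c)\in\mathbb Z$, which is impossible.

If $k\ge1$, the right-hand side of the cut exceeds $h_B(c)+k(u-1)$. The case $k\le-1$ is symmetric. So each cut shortens $[l,u]$ by at most 1. □

Several ingredients of the proofs have precedents. Step 3 of Theorem 2 is a local version of the fact that a rational polytope with an integer-valued support function on $\mathbb Z^n$ is integral [6]; see [4] for Chvátal–Gomory cuts of general compact convex sets. The lowering operation uses Schrijver's rotation of cuts around a face [12], as applied to cutting-plane proofs in [3,5]. The halving operation adapts the scaling argument of Eisenbrand and Schulz [7].

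Theorem 3 counts cuts, and does not bound the size of the coefficients created in Lemma 3. We do not know whether these can be kept of polynomial size, or whether the factor $D$ in part (b) can be removed.
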